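# Small Witnesses or Uncomputable Limits: A Dichotomy for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks built from weighted means, including graph transformers, converge to a constant on the standard random graph models. We ask how much of a network's behaviour on *all* graphs can be read from such constants, and find a dichotomy governed by the positional encoding. Without encodings, every output on any graph is within $\epsilon$ of the almost sure limit on a stochastic block model with $\mathrm{poly}(1/\epsilon)$ communities. With degrees, tree counts or random walks of length two, every output is reproduced up to $\epsilon$ on a graph with $\mathrm{poly}(1/\epsilon)$ nodes. With random walks of length three, no computable bound exists. We construct a single ReLU network, with rational weights, one round of mean aggregation and no node features, whose supremum over all graphs is an uncomputable real. Uncomputable suprema also arise from the homomorphism counts of any pattern containing a cycle. Along the way we strengthen the undecidability theorem behind the refutation of the Aldous–Lyons conjecture: one fixed subgroup test has an uncomputable sofic value.

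## 1 Introduction

A graph neural network (GNN) is a single function defined on graphs of all sizes, but it is trained and tested on small graphs or on particular distributions. Adam-Day, Benedikt, Ceylan and Finkelshtein [1] described its behaviour on large random graphs. They introduced a term language that captures mean aggregation, attention and the GPS transformer with random walk encodings. They proved that every closed term converges to a constant on Erdős–Rényi graphs, block models and preferential attachment graphs, and they tested whether the phenomenon extends to real data.

Random graphs are used there to bound what a network can express uniformly. This raises the converse question: *can a network do something on large graphs that is invisible on small graphs and on simple random models?*

The answer depends on the one operator of their language that detects cycles. If random walks have length at most two, then graphs of size $\mathrm{poly}(1/\epsilon)$ exhibit every output of a network up to $\epsilon$. If they have length three, the largest output on $N$ nodes can approach its limit more slowly than any computable rate.

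**Scope of the result.**

1. *Model architectures.* The positive result covers mean aggregation, graph attention networks and graph transformers. On graphs of bounded degree it covers all Lipschitz aggregators, including sum and max. The negative result needs one round of mean aggregation.
2. *Graphs.* The positive result makes no distributional assumption. Graphs may be sparse, dense or dominated by hubs, and features may depend arbitrarily on the structure. The negative result already holds for featureless graphs of bounded degree.

**Contributions.**

- We prove a polynomial small witness theorem (Theorem 5.4). It gives a worst-case size generalisation bound and an algorithm for approximate verification.
- We construct one local optimisation problem on finite permutation actions whose optimum is uncomputable (Theorem 5.5). The undecidability theorem of [7, 8], our only deep external input, concerns a family of problems of growing size.
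- We show that random walks of length three, or the counts of any cyclic pattern, express every such problem with exactly the same optimum (Theorem 5.6). This completes the classification of random walk and homomorphism encodings (Theorem 5.1).

## 2 Related work

**Convergence laws.** The laws of [1] have been extended to suprema [2], and to summation with restricted connectives and to the edge probabilities $n^{-\alpha}$ with $\alpha$ irrational [5]. These results fix a random graph model. We study the values a term takes over all graphs.

**Expressiveness and size generalisation.** Message passing is bounded by the one-dimensional Weisfeiler–Leman test (1-WL), which corresponds to homomorphism counts from trees [9]. Random walk encodings [10] and counts of cyclic patterns [3] are standard ways to exceed it. Our dichotomy falls on the same boundary. Yehudai et al. [20] showed that size generalisation can fail when local patterns change with size. Levie [15] obtained generalisation bounds from compactness in the dense setting.

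**Verification.** Exact verification is undecidable for several GNN classes with sum aggregation [4, 18]. There the network is part of the input and no error is allowed. Our negative result concerns approximation, for one fixed network.

**Local statistics of sparse graphs.** Alon observed, by compactness, that the local statistics of a bounded-degree graph are approximated by those of a graph of bounded size [16]. Tree-like statistics can be realised by matching half-edges [6, 11], with explicit size bounds [12]. We use that idea for nodes of low degree and add a construction for unbounded degrees.

Bowen, Chapman, Lubotzky and Vidick [7, 8], building on MIP\*=RE [14], refuted the Aldous–Lyons conjecture by showing that values of subgroup tests cannot be approximated. Lyons, Terlov and Vidnyánszky [17] deduced that Alon's bound is not computable from the accuracy and the radius. These are the closest results to ours. They do not by themselves exclude that each individual test has a computable value, and we know of no earlier example of an uncomputable one. Writing a real number into the densities of a hierarchy is an idea from Hochman and Meyerovitch [13]. Their constraints hold exactly, whereas ours must withstand a positive density of violations.

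## 3 Preliminaries

### 3.1 Featured graphs and encodings

Graphs are finite, nonempty, simple and undirected, with features $H\colon V\to[0,1]^d$. A mean over the empty set is $0$.

**Random walks.** Let $\mathrm{rw}_j(v)$ be the probability that a random walk from $v$ is at $v$ after $j$ steps, with value $0$ at isolated nodes. The encoding $\mathrm{RW}_k$ consists of $\mathrm{rw}_1,\dots,\mathrm{rw}_k$.

**Homomorphism counts.** A *pattern* is a connected graph $P$ with a root $o$. Let $\hom_P(v)$ count the homomorphisms from $P$ that send $o$ to $v$. For a finite set $\mathcal P$ of patterns, the encoding $\mathrm{Hom}(\mathcal P)$ consists of the bounded quantities $1/(1+\hom_P(v))$ for $P\in\mathcal P$. We always include the single edge in $\mathcal P$. It gives the *degree encoding* $1/(1+\deg v)$.

We call $\mathrm{RW}_k$ *acyclic* if $k\le2$, and $\mathrm{Hom}(\mathcal P)$ *acyclic* if all its patterns are trees. The other encodings are *cyclic*.

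**Computability.** A real number is *computable* if an algorithm approximates it to any requested accuracy. Computable functions on boxes are understood in the usual sense, which is equivalent to effective uniform approximation by rational polynomials.

### 3.2 Actions and local scores

An *action* of a finite set $S$ of generators assigns to each generator a permutation of a finite nonempty set $X$. A *word* is a string over $S^{\pm}=S\cup S^{-1}$, and $xw$ is the image of $x$ under the word $w$. Points may carry labels from a finite set $\Sigma$.

A *local score* of radius $r$ assigns to each point $x$ a rational number $g(x)$. This number depends only on which words $w$ with $|w|\le r$ fix $x$, and on the labels of the points $xw$. Its *value* is
$$\mathrm{val}(g)=\sup\frac1{|X|}\sum_{x\in X}g(x),$$
where the supremum is over all labelled actions. A *challenge* is a $\{0,1\}$-valued score without labels. A *subgroup test* is a rational convex combination of challenges, and its value is called its *sofic value*.

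**Theorem 3.1** ([7, 8]). *An algorithm turns any Turing machine $M$ into a finite set $S$, a challenge $g$ and a rational $\lambda>0$ such that:*

- *if $M$ halts, some action has $g=1$ at every point;*
- *if $M$ does not halt, then $\mathrm{val}(g)\le1-\lambda$.*

This is the main theorem of [8] combined with the correspondence between tailored games and subgroup tests in [7]. We have replaced the resulting test by the conjunction of its challenges of positive weight, which preserves both properties.

## 4 Model architectures and the term language

The term language of [1] is built from features, encodings and constants, using Lipschitz functions and local and global weighted means. The weights are positive, locally Lipschitz functions of terms. Terms may have any number of variables. The usual architectures lie in the following fragment.

**Definition 4.1** (Networks). A *network* starts from the vector $h^0_v$ of features and encodings of $v$. For $\ell<L$ it computes
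$$m^\ell_v=\operatorname*{mean}_{u\in\mathcal N(v)}\psi_\ell(h^\ell_v,h^\ell_u),\qquad h^{\ell+1}_v=U_\ell\Big(h^\ell_v,\ m^\ell_v,\ \operatorname*{mean}_{u\in V}\chi_\ell(h^\ell_v,h^\ell_u)\Big).$$
Its output is $\tau(G)=U(\operatorname{mean}_v h^L_v)$. All the maps are Lipschitz. A *scale* of the network is a number $\Lambda\ge2$ that bounds their Lipschitz constants and all intermediate values.

A *one-round ReLU network* has $L=1$ and no $\chi_0$. Its message $\psi_0$ depends only on $h^0_u$, and its maps are ReLU multilayer perceptrons with rational weights.

Terms are bounded, so every weight $\omega$ is at least some $c>0$. The mean of $f$ with weight $\omega$ is then $\operatorname{mean}(f\omega)/\max(c,\operatorname{mean}\omega)$. Networks therefore include MeanGNN, GAT and GPS [19] as formalised in [1].

**Lemma 4.2.** *Every closed term is a uniform limit of networks with the same encoding. If its function symbols and constants are computable, the approximation is effective.*

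*Proof.* By the formula above we may assume that all means are unweighted. Call a function of a graph and a node *nodal* if it is a coordinate of some $h^\ell_v$ in some network. Nodal functions are bounded, and they are closed under sums, products and both kinds of mean.

We claim that each coordinate of a term in variables $x_1,\dots,x_k$ is a uniform limit of finite sums of products $f_1(x_1)\cdots f_k(x_k)$ of nodal functions. This follows by induction. A function symbol is approximated by a polynomial on a box. A mean over $y$ acts only on the factor containing $y$. For a closed term, take $k=1$ and pool. Each step is effective. ∎

**Definition 4.3** (Witness size). For a closed term $\tau$, let $W_\tau(\epsilon)$ be the least $N$ with the following property. For every featured graph $G$ there is a featured graph $G'$ with at most $N$ nodes and $\|\tau(G)-\tau(G')\|\le\epsilon$.

The range of $\tau$ is bounded, so $W_\tau(\epsilon)$ is always finite.

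## 5 Dichotomy theorems

**Theorem 5.1.** *Fix an encoding $\mathrm{RW}_k$ or $\mathrm{Hom}(\mathcal P)$.*

1. *Suppose it is acyclic. For every network $\tau$ there is $C$ with $W_\tau(\epsilon)\le(2/\epsilon)^C$ for all $\epsilon\in(0,1)$. For every closed term with computable symbols, a bound on $W_\tau(\epsilon)$ can be computed from $\tau$ and $\epsilon$.*
2. *Suppose it is cyclic. There is a one-round ReLU network $\tau_*$ with values in $[0,1]$ such that $\sup_G\tau_*(G)$ is uncomputable. The supremum is approached on graphs of bounded degree. For $\mathrm{RW}_k$, the network ignores the node features.*

The first part gives a converse to the convergence law of [1]: limits on small block models account for the whole range of a network.

**Corollary 5.2.** *For acyclic encodings the following hold.*

- *(a) For networks $\tau,\tau'$ there are $C,c>0$ such that, for all $N$,*
$$\sup_G\|\tau(G)-\tau'(G)\|\le\max_{|G|\le N}\|\tau(G)-\tau'(G)\|+CN^{-c}.$$
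- *(b) An algorithm approximates $\sup_G\tau(G)$ for any scalar closed term with computable symbols.*
- *(c) If a network uses no encoding, each of its outputs is within $\epsilon$ of its almost sure limit on a stochastic block model with at most $(2/\epsilon)^C$ communities and features constant on each community.*

*Proof.* For (a), apply Theorem 5.1 to $\tau-\tau'$. For (b), pass to an approximating network and search all graphs up to its witness size, with features on a fine grid.

For (c), take a witness $G'$ and equal communities indexed by its nodes. Use edge probability $1/2$ between adjacent communities and $0$ elsewhere. By Hoeffding's inequality, asymptotically almost surely every node has a $(1+o(1))$-equal share of its neighbours in each adjacent community. By induction on layers, the output tends to $\tau(G')$. ∎

**Corollary 5.3.** *For $\mathrm{RW}_k$ with $k\ge3$, let $z=\sup_G\tau_*(G)$.*

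- *(a) For every computable rational sequence $f(N)\to0$, infinitely many $N$ satisfy $z-\max_{|G|\le N}\tau_*(G)>f(N)$.*
- *(b) If ZFC is consistent, there is a rational $q>z$ such that ZFC does not prove "$\tau_*(G)\le q$ for all $G$".*
- *(c) No algorithm distinguishes one-round ReLU networks that vanish on all graphs from those that output $1$ on some graph.*

*Proof.* Enumerating graphs approximates $z$ from below. A failure of (a) would also give approximations from above. So would a failure of (b), by enumerating proofs: a false bound has a finite counterexample, so a consistent ZFC does not prove it. For (c), apply Theorem 5.6 below to the challenge of Theorem 3.1, and compose with $y\mapsto\mathrm{ReLU}(y-1+\lambda)/\lambda$. ∎

### 5.1 Overview of the construction for the acyclic cases

Acyclic encodings reduce to the degree encoding, for which we prove the following in Appendix A.

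**Theorem 5.4** (Small witnesses). *A network of scale $\Lambda$ with the degree encoding has $W_\tau(\epsilon)\le(\Lambda/\epsilon)^C$ for $\epsilon\in(0,1)$, where $C$ depends only on its depth and dimensions.*

*On graphs of maximum degree at most $\Delta$, the local means may be replaced by arbitrary symmetric Lipschitz aggregators. The witnesses then obey the same degree bound, and $C$ also depends on $\Delta$.*

We group nodes into polynomially many types and rebuild the graph from the edge counts between types. The difficulty is that these counts can lie on arbitrarily many scales. By reversibility, a short walk from a type with very many edges almost never meets a type of low degree. Such types can therefore be replaced by a layered graph in which the walk almost always moves forward. The remaining types have polynomially bounded edge density and can be sampled.

### 5.2 Overview of the constructions for the cyclic cases

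Part 2 of Theorem 5.1 is the composition of the next two theorems, proved in Appendices B and C.

**Theorem 5.5** (An uncomputable value). *There is a local score with values in $[0,1]$ whose value is uncomputable. It can be taken to be a subgroup test.*

The score describes a binary forest in which each vertex at height $n$ carries the $n$-th configuration of a fixed Turing machine. At certain heights the configuration spells out the challenge of a machine $M$. A reward is available further up, provided that the vertices at that height form an action passing the challenge. The delay ensures that rewards for a non-halting $M$ cost a proportional number of violations. The value then has one binary digit for each machine.

**Theorem 5.6** (Scores as networks). *Fix a cyclic encoding. From a local score $g$ with values in $[0,1]$ one can compute a one-round ReLU network $\tau$ and an integer $D$ such that:*

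- *$0\le\tau(G)\le\mathrm{val}(g)$ for every featured graph $G$;*
- *the mean score of any labelled action equals $\tau(G)$ for some $G$ of maximum degree at most $D$.*

*For $\mathrm{RW}_k$, the network reads only $\mathrm{rw}_2$ and $\mathrm{rw}_3$.*

Each node announces its local picture of an action. Message passing checks that the graph locally covers this picture. A cover has at most as many rooted homomorphisms from a pattern as its base, with equality only if all of them lift. A single count therefore certifies that the announced cycles close up.

## 6 Discussion and limitations

Random walk encodings make no difference to the convergence laws of [1], but they decide whether a network can be understood from graphs of computable size. Among the encodings considered here, every step beyond 1-WL loses this property.

The negative result is a worst-case statement. The network $\tau_*$ is large and artificial, and we make no claim about networks obtained by training. The exponent in the positive result is also large, and we have not optimised it. That result does not cover sum or max aggregation over unbounded neighbourhoods.

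## References

[1] S. Adam-Day, M. Benedikt, İ. İ. Ceylan, B. Finkelshtein. Almost surely asymptotically constant graph neural networks. NeurIPS, 2024.

[2] S. Adam-Day, M. Benedikt, A. Larrauri. Convergence laws for extensions of first-order logic with averaging. LICS, 2025.

[3] P. Barceló, F. Geerts, J. Reutter, M. Ryschkov. Graph neural networks with local graph parameters. NeurIPS, 2021.

[4] M. Benedikt, C.-H. Lu, B. Motik, T. Tan. Decidability of graph neural networks via logical characterizations. ICALP, 2024.

[5] M. Benedikt, M. Zhukovskii. A logical approach to concentration. arXiv:2602.17752, 2026.

[6] L. Bowen. Periodicity and circle packings of the hyperbolic plane. Geometriae Dedicata, 2003.

[7] L. Bowen, M. Chapman, A. Lubotzky, T. Vidick. The Aldous–Lyons conjecture I: subgroup tests. arXiv:2408.00110.

[8] L. Bowen, M. Chapman, T. Vidick. The Aldous–Lyons conjecture II: undecidability. arXiv:2501.00173.

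[9] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. Journal of Graph Theory, 2010.

[10] V. P. Dwivedi, A. T. Luu, T. Laurent, Y. Bengio, X. Bresson. Graph neural networks with learnable structural and positional representations. ICLR, 2022.

[11] G. Elek. On the limit of large girth graph sequences. Combinatorica, 2010.

[12] H. Fichtenberger, P. Peng, C. Sohler. On constant-size graphs that preserve the local structure of high-girth graphs. RANDOM, 2015.

[13] M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. Annals of Mathematics, 2010.

[14] Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen. MIP\*=RE. arXiv:2001.04383.

[15] R. Levie. A graphon-signal analysis of graph neural networks. NeurIPS, 2023.

[16] L. Lovász. *Large Networks and Graph Limits*, Chapter 19. AMS, 2012.

[17] C. Lyons, G. Terlov, Z. Vidnyánszky. The ineffectiveness of the regularity lemma for bounded degree graphs. Preprint, 2025.

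[18] M. Sälzer, M. Lange. Fundamental limits in formal verification of message-passing neural networks. ICLR, 2023.

[19] L. Rampášek, M. Galkin, V. P. Dwivedi, A. T. Luu, G. Wolf, D. Beaini. Recipe for a general, powerful, scalable graph transformer. NeurIPS, 2022.

[20] G. Yehudai, E. Fetaya, E. Meirom, G. Chechik, H. Maron. From local structures to size generalization in graph neural networks. ICML, 2021.

## A Proof for the acyclic cases

### A.1 Multigraphs and types

A *multigraph* is a symmetric matrix $(A_{uv})$ of nonnegative integers. Degrees are row sums, and local means count multiplicities.

It suffices to find a witness that is a multigraph with few nodes and small entries. Indeed, suppose the entries are at most $J\ge1$. On $V\times\{0,1\}\times\mathbb Z_J$, join $(v,0,i)$ to $(u,1,j)$ when $j-i\in\{0,\dots,A_{vu}-1\}$. This graph is simple, and each copy of $v$ has exactly $A_{vu}$ neighbours among the copies of $u$. A network with the degree encoding has the same output on both.

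Fix such a network, a graph $G$ with $n$ nodes, and $0<\eta\le1/8$. Implicit constants depend only on the depth and dimensions. Partition the range of
$$(h^0_v,\dots,h^L_v,m^0_v,\dots,m^{L-1}_v)$$
into $N/3$ cells of diameter at most $\eta$, where $N\le(\Lambda/\eta)^{O(1)}$. Put $D=\lceil N/\eta\rceil$.

The *type* of a node records its cell and which of $\{0\}$, $[1,D]$, $(D,\infty)$ contains its degree. Types of the third kind are *high* and the others are *low*. We consider only types that occur, and fix a representative $v_a$ of each type $a$.

Let $\mu_a$ be the fraction of nodes of type $a$. Let $w(a,b)$ be the number of ordered adjacent pairs of types $(a,b)$, divided by $n$. Put
$$w(a)=\sum_bw(a,b),\qquad \Pi(a,b)=\frac{w(a,b)}{w(a)}\quad\text{when }w(a)>0.$$
The row $\Pi(a,\cdot)$ is a convex combination of the neighbour type distributions of the nodes of type $a$. Call $a$ *heavy* if $w(a)>D/\eta$, and *light* otherwise. Since
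$$\sum_{b\text{ low}}w(b)\le D,\tag{1}$$
every heavy type is high.

Now consider any multigraph whose nodes are assigned types. A node of type $a$ is *faithful* if both of the following hold:

- its degree encoding is within $O(\eta)$ of that of $v_a$;
- its neighbour type distribution is within $O(\eta)$, in $\ell_1$, of a convex combination of those of the type-$a$ nodes of $G$.

For an isolated node this distribution is the zero vector.

### A.2 Constructing the witness

**Lemma A.1.** *There is a typed multigraph $G'$ such that:*

1. *its number of nodes and its entries are at most $(N/\eta)^{O(1)}$;*
2. *its type distribution is within $O(\eta)$ of $\mu$ in $\ell_1$;*
3. *a random walk from a uniform node meets an unfaithful node by time $L$ with probability $O(\eta)$.*

*Proof.* Let $m=\lceil(N^2D/\eta)^2\rceil$. A *stub* of kind $(a,b)$ is a half-edge at a node of type $a$ whose other end is to have type $b$.

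**Low types.** Sample $m$ nodes of $G$ independently and uniformly. For each draw of low type, create a copy of that node with its stubs. For low $a$, the number of stubs of kind $(a,b)$ has mean $mw(a,b)$ and standard deviation at most $D\sqrt m$. The number of nodes of type $a$ has mean $m\mu_a$ and standard deviation at most $\sqrt m$. Fix a sample in which the absolute deviations sum to at most $2N^2D\sqrt m\le2\eta m$. All these nodes will be faithful.

**High types.** Create $n_a=\lceil m\mu_a\rceil$ nodes for each high type $a$. If $a$ is light, distribute $\lfloor mw(a,b)\rfloor$ stubs of kind $(a,b)$ among them as evenly as possible, for each $b$. Each node receives $mw(a,b)/n_a$ of these, up to an error of $2$. The nodes are therefore faithful if $mw(a)/n_a\ge D/2$.

This inequality holds when $m\mu_a\ge1$, because $w(a)>D\mu_a$. When it fails, the type has a single node, of degree less than $D$. Call that node *exceptional*.

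**Matching.** For light $a$ and $b$, pair as many stubs of kind $(a,b)$ as possible with stubs of kind $(b,a)$. Since $w$ is symmetric, $O(\eta m)$ stubs remain in total. End each of them at a new leaf of the required type, and call these leaves exceptional too. Attach each stub of kind $(a,b)$ with $b$ heavy to any of the $n_b$ nodes of type $b$.

**Heavy types.** The nodes of heavy type form level $0$. For $1\le j\le L+1$, level $j$ has one new node of each type $b$ with $w(b)>0$. Let
$$\Gamma=\big\lceil m(D+ND/\eta)/\eta\big\rceil .$$
For $j\le L$, join each node of type $a$ at level $j$ to the node of type $b$ at level $j+1$ by $\lceil\Gamma^{j+1}\Pi(a,b)\rceil$ edges.

A node at level $0$ receives at most $m(D+ND/\eta)\le\eta\Gamma$ stubs. A node at level $j\ge1$ receives at most $(m+N)\Gamma^j=O(\eta\Gamma^{j+1})$ edges from the previous level. So from a node of type $a$ at level $j\le L$, the walk moves to level $j+1$ according to $\Pi(a,\cdot)$, up to total variation $O(\eta)$. Such a node has degree at least $\Gamma$, so it is faithful if $a$ is high.

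**Verification.** The multigraph has $(1+O(\eta))m$ nodes, and properties 1 and 2 follow from the construction.

On non-isolated nodes the uniform distribution is dominated by the measure $\deg(v)/|G'|$, which the walk preserves. The exceptional nodes have total number and total degree $O(\eta m)$. Hence the walk meets one with probability $O(\eta)$. It starts at a positive level with probability $O(\eta)$.

Otherwise it can enter the levels only at a level-$0$ node, of some heavy type $a$. For the next $L$ steps it follows $\Pi$, up to total variation $O(\eta)$. Reversibility and (1) give
$$\sum_{b\text{ low}}\Pi^t(a,b)\le\sum_{b\text{ low}}\frac{w(b)}{w(a)}\le\eta .$$
This proves property 3. ∎

### A.3 Proving the small witness theorem

*Proof of Theorem 5.4.* Give each node $v$ of $G'$ of type $a$ the features of $v_a$. Let $e^\ell(v)$ be the distance between $h^\ell_v$, computed in $G'$, and $h^\ell_{v_a}$, computed in $G$. Write $\mathsf A$ for the local mean operator of $G'$, a bar for the global mean, and $\beta$ for the indicator of unfaithful nodes.

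If a type-$a$ node of $G$ has neighbour type distribution $\nu$, then
$$\Big\|\sum_b\nu(b)\,\psi_\ell(h^\ell_{v_a},h^\ell_{v_b})-m^\ell_{v_a}\Big\|\le\Lambda^{O(1)}\eta .$$
The bound persists under convex combinations, so it holds for the distribution at a faithful node. Property 2 of Lemma A.1 controls the global mean in the same way. Therefore
$$e^0\le O(\eta+\beta),\qquad e^{\ell+1}\le\Lambda^{O(1)}\big(e^\ell+\mathsf Ae^\ell+\overline{e^\ell}+\eta+\beta\big).$$
Iterating and using property 3,
$$\overline{e^L}\le\Lambda^{O(1)}\Big(\eta+\sum_{t\le L}\overline{\mathsf A^t\beta}\Big)\le\Lambda^{O(1)}\eta .$$
By property 2, the two outputs differ by at most $\Lambda^{O(1)}\eta$. Choose $\eta=\epsilon/\Lambda^{O(1)}$ and pass to a simple graph.

For maximum degree $\Delta$, take $D=\max(\Delta,\lceil N/\eta\rceil)$. All types are then low. Every node except the new leaves has exactly the same multiset of neighbour types as some node of its type in $G$. The same recursion therefore holds for any symmetric Lipschitz aggregator, with an extra factor $\Delta$. No degree exceeds $\Delta$. ∎

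*Proof of Theorem 5.1, part 1.* We have $\mathrm{rw}_1=0$ and $\mathrm{rw}_2(v)=\operatorname{mean}_{u\in\mathcal N(v)}1/\deg u$. One layer computes these from the degree encoding.

For a tree $P$ and an integer $K\ge1$, put $t_P=\min(\hom_P,K)$. If $P_1,\dots,P_j$ are the subtrees below the root, then
$$t_P(v)=\min\Big(K,\ \prod_{i=1}^j\Big[\min(\deg v,K)\operatorname*{mean}_{u\in\mathcal N(v)}t_{P_i}(u)\Big]\Big).$$
Indeed, at a non-isolated node each factor is at least $1$. It either equals $\sum_u\hom_{P_i}(u)$, or both quantities are at least $K$.

So $t_P$ is computed from the degree encoding with fixed depth and dimensions and with scale $K^{O(1)}$. Replacing $\hom_P$ by $t_P$ changes the encoding by at most $1/K$, and the output by $O_\tau(1/K)$. Take $K=O_\tau(1/\epsilon)$ and apply Theorem 5.4. All constants are effective, so the statement for terms follows from Lemma 4.2. ∎

## B Proof that a local score has uncomputable value

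### B.1 Combinatorial tools

**Lemma B.1** (Repair). *Let $Y_0\subseteq Y$ be finite sets. For each $s\in S^\pm$ let $y\mapsto y\cdot s$ be an injection from $Y_0$ to $Y$, with $(y\cdot s)\cdot s^{-1}=y$ whenever $y\cdot s\in Y_0$. Then there is an action on $Y$ with the following property. For all but $(2|S|+1)^r|Y\setminus Y_0|$ points $y$, every word of length at most $r$ can be followed from $y$ inside $Y_0$, and it has the same endpoint in the action.*

*Proof.* Restrict each map to the points whose image lies in $Y_0$. The restrictions for $s$ and $s^{-1}$ are mutually inverse, so they extend to a permutation of $Y$ and its inverse. There are at most $(2|S|+1)^r$ words of length at most $r$. Under the original maps each defines a partial injection, which sends at most $|Y\setminus Y_0|$ points into $Y\setminus Y_0$. ∎

**Lemma B.2.** *Theorem 3.1 holds with the fixed generating set $\{a,b,c\}$.*

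*Proof.* Suppose the original challenge has generators $s_0,\dots,s_{k-1}$, radius $r$ and gap $\lambda$. Put $\hat s_j=a^jba^{-j}$, and call $x$ *marked* if $xc=x$. The new challenge at $x$ requires that:

- some $xa^i$ with $0\le i<k$ is marked;
- if $x$ is marked, then every $x\hat s_j^{\pm1}$ is marked, and $x$ passes the original challenge with $\hat s_j$ in place of $s_j$.

These conditions depend only on which words fix $x$, since $xw$ is marked exactly when $wcw^{-1}$ fixes $x$.

Given an action on $X$ that passes everywhere, use $X\times\mathbb Z_k\times\{0,1\}$. Let $a$ increment the second coordinate $i$, let $b$ apply $s_i$ to the first coordinate, and let $c$ flip the last coordinate exactly when $i\ne0$. Every point passes the new challenge.

Now suppose $M$ does not halt, and $f$ points fail in an action on $X'$. Let $Y$ be the marked points and $Y_0$ the marked points that pass. Then $k|Y|\ge|X'|-f$. Lemma B.1, applied to the $\hat s_j$, gives $\lambda|Y|\le(2k+1)^rf$. So $f/|X'|\ge(1+k(2k+1)^r/\lambda)^{-1}$. ∎

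### B.2 Defining the score

Number the Turing machines $M=1,2,\dots$. Write the challenge of Lemma B.2 as a formula $\varphi_M$ in conjunctive normal form, with literals $xw=x$ and $xw\ne x$. Let $r_M$ be its radius and $\lambda_M$ its gap. Spell a literal as the word $w$ followed by $=$ or $\ne$, and end each clause with a semicolon.

**The scheduler.** Fix a deterministic machine, with a one-way infinite tape, that does the following for $M=1,2,\dots$ in turn.

1. It writes $\varphi_M$, followed by blanks, on a designated track of its tape.
2. At some time $n_M>0$ it is in the state $\mathsf{test}$.
3. At a later time $n'_M$, satisfying $2^{n'_M-n_M}\ge7^{r_M}/\lambda_M$, it is in the state $\mathsf{pay}$.

These two states occur at no other times, and in both the head is on the first cell. The sequence $n_1<n'_1<n_2<\cdots$ is computable.

Write the configuration at time $n$ as a word $C_n$ of length $n+1$, with the state recorded in the symbol under the head. A fixed *transition rule* determines symbol $i$ of $C_n$ from symbols $i-1,i,i+1$ of $C_{n-1}$, some of which may be absent. Extend this rule arbitrarily to all triples. Put
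$$\Omega=\frac14\sum_{M\text{ halts}}2^{-n'_M}.$$
Since $n'_{M+1}\ge n'_M+2$, the terms after $M$ in this sum total at most $2^{-n'_M}/3$. Approximations to $\Omega$ would therefore decide successively which machines halt. So $\Omega$ is uncomputable.

**Rows.** We use the eight generators $t,\ell_0,\ell_1,a,b,c,z,e$, and call points *cells*. A cell is either labelled *idle*, or it carries a configuration symbol, four bits *first*, *last*, *side* and *active*, and two auxiliary bits.

A *row* is a sequence of non-idle cells $y_i=y_0t^i$, for $0\le i\le n$, in which exactly $y_0$ is first and exactly $y_n$ is last. We identify a row with $y_0$, and read its side, activity and state there.

We impose one rule on all non-idle cells.

- **(R0)** If $y$ is not last, then $yt$ is neither first nor idle.

We impose four rules on a row $y_0,\dots,y_n$.

- **(R1)** If $n=0$, the row spells $C_0$, and none of $y_0e,y_0e^2,y_0e^3$ is a row of length one.
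- **(R2)** If $n>0$, then for $j=0,1$ the cells $y_0\ell_j,\dots,y_{n-1}\ell_j$ form a row of side $j$, called a *child*. The word on the row follows from the word on each child by the transition rule.
- **(R3)** If $n>0$ and the row is active and not in state $\mathsf{test}$, both children are active.
- **(R4)** If the row is active and in state $\mathsf{test}$, then:
  - for each $s\in\{a,b,c\}^\pm$, the cells $y_0s,\dots,y_ns$ form an active row with the same word;
  - $y_0z=y_0$, and for $i<n$ we have $y_{i+1}z=y_izst$ if the designated track of cell $i$ holds a letter $s\in\{a,b,c\}^\pm$, and $y_{i+1}z=y_{i+1}$ otherwise;
  - each clause has a cell holding $=$ that $z$ fixes, or a cell holding $\ne$ that $z$ moves.

Each rule splits into conditions of bounded radius, one at each cell of the row. For example, the assertion that the $y_i\ell_j$ form a row consists of conditions on their labels and the equations $y_it\ell_j=y_i\ell_jt$. For (R4), one auxiliary bit copies "active and in state $\mathsf{test}$" along the row. The other records whether the current clause has been satisfied so far.

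A cell at which one of these conditions fails is a *violation*. Idle cells have no conditions. A *token* is an active first cell in state $\mathsf{pay}$. Define the local score
$$g=\mathbf 1_{\text{token}}-8\cdot\mathbf 1_{\text{violation}}.$$

### B.3 Computing the value

**Lemma B.3.** $\mathrm{val}(g)\ge\Omega$.

*Proof.* Take a finite set $J$ of halting machines. For each $M\in J$ fix an action satisfying $\varphi_M$ everywhere, and let $Q$ be a common multiple of their sizes. Let $N\ge\max_{M\in J}n'_M$.

For each $n\le N$ create $Q2^{N-n}$ rows spelling $C_n$, and arrange all the rows into $Q$ complete binary trees. Since $\sum_{n\ge0}(n+1)2^{-n}=4$, we can add idle cells to reach exactly $4Q2^N$ cells. Let $e$ consist of $4$-cycles, each containing one row of length one.

Activate the rows with $n_M\le n\le n'_M$ for some $M\in J$. On the rows at height $n_M$, let $a,b,c$ act as disjoint copies of the chosen action, preserving positions within rows. At position $i$, let $z$ act as the part of the current literal's word that lies to the left of $i$. Extend all partial injections to permutations, and set the auxiliary bits as intended.

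There are no violations, and the fraction of tokens is $\frac14\sum_{M\in J}2^{-n'_M}$. ∎

**Lemma B.4.** *A labelled action on $X$ with $V$ violations has at most $\Omega|X|+8V$ tokens.*

*Proof.* Call a first cell *clean* if it starts a row without violations. From any first cell, follow $t$ until reaching a violation or a last cell. By (R0) we meet no first cell after the start, so the process terminates. Since $t$ is injective, the paths from different first cells are disjoint. Hence at most $V$ first cells are unclean.

**Rows with incorrect words.** Call a first cell *genuine of height $n$* if it starts a row spelling $C_n$. Let $u_*$ and $c_*$ count the non-genuine first cells that are unclean and clean, respectively.

By (R1) and (R2), a clean non-genuine row has two non-genuine children. The children of clean rows are all distinct, by their side bits and the injectivity of $\ell_0$ and $\ell_1$. So $2c_*\le c_*+u_*$. There are therefore at most $2u_*\le2V$ non-genuine first cells, and at most $2V$ non-genuine tokens.

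Among the genuine rows of height $n$, let $p_n$ count all of them and $q_n$ the active ones. Let $u_n$ count those that are unclean or have a non-genuine child. Then
$$\sum_nu_n\le(V-u_*)+2u_*\le2V.\tag{2}$$
The number of genuine tokens is $\sum_Mq_{n'_M}$.

**Halting machines.** By (R1), the sets $\{y,ye,ye^2,ye^3\}$ for clean rows $y$ of height $0$ are disjoint and have four elements. So $p_0\le|X|/4+u_0$. By (R2), $p_n\le p_{n-1}/2+u_n$. Hence
$$p_n\le2^{-n}|X|/4+\sum_{j\le n}2^{j-n}u_j .$$
Sum this over $n=n'_M$ for halting $M$. By (2), these heights hold at most $\Omega|X|+4V$ tokens.

**Non-halting machines.** Fix such an $M$. Let $Y$ be the active genuine rows of height $n_M$, and $Y_0$ the clean ones. By (R4), the letters $\{a,b,c\}^\pm$ map $Y_0$ into $Y$. Apply Lemma B.1 with $r=r_M$, and let $y$ be a point for which its conclusion holds.

Let $w$ be the part of the current literal's word to the left of position $i$. We claim that $y_iz=(yw)t^i$. This holds at the start of each literal. If cell $i$ holds the letter $s$, then
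$$y_{i+1}z=(yw)t^ist=(yws)t^{i+1},$$
where the second equality uses (R4) for the clean row $yw$. This proves the claim.

It follows that $z$ fixes the cell ending a literal with word $w$ exactly when $yw=y$. By (R4), $y$ satisfies $\varphi_M$ in the repaired action. Since $M$ does not halt,
$$\lambda_Mq_{n_M}\le7^{r_M}u_{n_M}.$$
By (R3), $q_n\le q_{n-1}/2+u_n$ for $n_M<n\le n'_M$. The choice of $n'_M$ now gives
$$q_{n'_M}\le\sum_{n=n_M}^{n'_M}u_n .$$
These intervals are disjoint for different $M$. By (2), non-halting machines account for at most $2V$ tokens. Adding the three bounds proves the lemma. ∎

*Proof of Theorem 5.5.* By Lemmas B.3 and B.4, the score $(g+8)/9$ takes values in $[0,1]$ and has value $(\Omega+8)/9$.

To remove the labels, write them as bit strings, treating unused strings as idle. Add one generator for each bit, and read the bit at $x$ from whether that generator fixes $x$. Any labelling is realised on two copies of $X$, by letting the new generator fix or swap the two copies of each point. The value is unchanged. Finally, a score with finitely many rational values in $[0,1]$ is a rational convex combination of challenges, namely the indicators of its upper level sets and the zero challenge. ∎

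## C Proof that scores are expressible by networks

Fix a score $g$ with values in $[0,1]$, generators $S$, labels $\Sigma$ and radius $r\ge1$. Fix a pattern $(P,o)$ with a cycle, and let $k=|V(P)|$. For random walk encodings, $P$ is the triangle.

Choose a cycle of $P$ and a shortest path from $o$ to it. Let $pq$ be an edge of the cycle that avoids the end of this path. Then $o\notin\{p,q\}$. Moreover, $P$ has a path from $o$ to $p$ avoiding $q$, and a path from $o$ to $q$ avoiding $p$.

### C.1 Actions as coloured graphs

For an action on $X$, let $G(X)$ have node set $X\times V(P)$. Join $(x,i)$ to $(y,j)$ when $ij\in E(P)$ and $y=xw$ for some word with $0\le|w|\le2r$. Its degrees are at most $\Delta=k(2|S|+1)^{2r}$.

Put $R=2r(k+1)$, and take $\{1,\dots,(2|S|+1)^{2R}\}\times\Sigma$ as a set of *names*. By greedy colouring, the points of any labelled action can be named so that each name includes the point's label, and names are distinct within every ball of radius $R$.

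A *chart* is a map $\beta\colon w\mapsto aw$ on words of length at most $R$, where $a$ is a name and the product is taken in some action on the set of names. There are finitely many charts, and they can be listed. For a point $x$ of a named action, the map $w\mapsto\mathrm{name}(xw)$ is a chart, because partial injections on names extend to permutations. This chart determines the score of $x$, which we write as $g(\beta)$.

A *core colour* is a pair $(\beta,i)$ of a chart and a *position* $i\in V(P)$. Its *address* is $(a,i)$, where $a$ is the value of $\beta$ on the empty word. In $G(X)$, colour $(x,i)$ by the chart of $x$ and the position $i$.

In any graph coloured by core colours, a node of colour $(\beta,i)$ is *consistent* if:

- its neighbours have exactly the addresses $(\beta(w),j)$ with $|w|\le2r$ and $ij\in E(P)$, each address occurring once;
- for all such $w$ and $j$, the chart $\beta'$ of that neighbour satisfies $\beta'(w')=\beta(ww')$ for $|w'|\le R-2r$.

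All nodes of $G(X)$ are consistent.

Let $\rho$ have colour $(\beta,o)$ and address $(a,o)$, and suppose all nodes within distance $k$ of it are consistent. Let $\alpha$ be an action on names that realises $\beta$. By induction on $t\le k$, a node at distance $t$ has a name $aw$ with $|w|\le2rt$, and its chart agrees with $\alpha$ on words of length at most $R-2rt$. So the address map sends its neighbourhood bijectively onto the corresponding neighbourhood in $G(\alpha)$.

Since $P$ is connected, taking addresses gives an injection
$$\{\text{homomorphisms }P\to G,\ o\mapsto\rho\}\ \hookrightarrow\ \{\text{homomorphisms }P\to G(\alpha),\ o\mapsto(a,o)\}.\tag{3}$$
The right side depends only on $\beta$. We call its elements *predicted*, and call $\rho$ *saturated* if (3) is onto. In $G(X)$ every node at position $o$ is saturated, because names are distinct within distance $R$.

**Lemma C.1** (Decoding). *In a graph coloured by core colours, let $Y$ be the nodes at position $p$, and let $\beta_v$ denote the chart of $v$. Let $Y_0\subseteq Y$. Suppose that for each $v\in Y_0$, all nodes within distance $2k$ are consistent, and all nodes at position $o$ within distance $k$ are saturated. Then*
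$$\sum_{v\in Y}g(\beta_v)\le\mathrm{val}(g)\,|Y|+(2|S|+1)^r\,|Y\setminus Y_0|.$$

*Proof.* For $v\in Y$ and $s\in S^\pm$, move from $v$ to its neighbour with address $(\beta_v(s),q)$, and then to that node's neighbour with address $(\beta_v(s),p)$. Call the result $v\cdot s$, whenever both neighbours exist and are unique.

Let $v\in Y_0$ have name $a$. Follow the chosen path from $p$ back to $o$, keeping the name $a$. This reaches a saturated node $\rho$. Take $\alpha$ as above, and let $B=\{aw:|w|\le r\}$. For $b,b'\in B$, the map
$$p\mapsto(b,p),\qquad q\mapsto(b',q),\qquad i\mapsto(a,i)\ \text{ for all other }i$$
is a predicted homomorphism, since any two of the names $a,b,b'$ differ by a word of length at most $2r$. So it lifts to $G$.

Paths from $\rho$ lift uniquely. Using the two chosen paths, the lifted image of $p$ is a node $v_b$ that depends only on $b$, and the image of $q$ is a node $u_{b'}$ that depends only on $b'$. We have $v_a=v$, and every $v_b$ is adjacent to every $u_{b'}$.

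Consequently $v_b\cdot s=v_{bs}$ whenever $b,bs\in B$. So $v\cdot w=v_{aw}$ for $|w|\le r$. This node has name $\beta_v(w)$, and it equals $v$ exactly when $\beta_v(w)=a$. Also $(v\cdot s)\cdot s^{-1}=v$, so each map $v\mapsto v\cdot s$ is injective on $Y_0$.

Apply Lemma B.1, and label each node by the label in its name. All but $(2|S|+1)^r|Y\setminus Y_0|$ nodes $v$ have score $g(\beta_v)$ in the resulting action. Its total score is at most $\mathrm{val}(g)|Y|$. ∎

### C.2 Checking colours in one round

We give each colour $\gamma$ a *nominal degree* $d_\gamma$ and a closed rational interval $I_\gamma$, with the intervals pairwise disjoint. The network reads the colour of $v$ from a number $\iota(v)$. It also uses a count $\phi(v)$ and the quantity
$$\delta(v)=\operatorname*{mean}_{u\in\mathcal N(v)}f(\deg u).$$
In both cases below we add a colour *blank*, of nominal degree $0$, for isolated nodes.

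**Homomorphism encodings.** Let $\iota$ be a scalar feature, and let the intervals be distinct points of $[0,1]$. The nominal degree of a core colour is the number of addresses it requires. Put $\phi=1/(1+\hom_P)$ and $f(d)=1/(1+d)$.

**Random walk encodings.** Put $\iota=\delta=\mathrm{rw}_2$, $\phi=\mathrm{rw}_3$ and $f(d)=1/d$. Number the core colours $1,2,\dots$, and give colour $j$ the nominal degree $d_j=(4\Delta)^j$. Add pendant nodes to $G(X)$ until each core node has its nominal degree. These get a new colour *leaf*, of nominal degree $1$.

A core node of colour $j$ has between $1$ and $\Delta$ core neighbours, so
$$1-\mathrm{rw}_2\in\big[1/(2d_j),\ \Delta/d_j\big].$$
These ranges are disjoint and force $\mathrm{rw}_2\ge3/4$. A leaf has $\mathrm{rw}_2\in[1/\max_jd_j,\,1/4]$, and an isolated node has $\mathrm{rw}_2=0$. This defines the intervals.

**The penalty.** Let $D$ be the largest nominal degree. Choose rational piecewise linear functions $\theta_\gamma$ with values in $[0,1]$ and disjoint supports, with $\theta_\gamma=1$ on $I_\gamma$. Write $\theta=(\theta_\gamma)_\gamma$. The *profile* of a node $v$ is
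$$\Big(\theta(\iota(v)),\ \operatorname*{mean}_{u\in\mathcal N(v)}\theta(\iota(u)),\ \delta(v),\ \phi(v)\Big).$$

A *legal star* is a centre colour together with a multiset of neighbour colours, of one of three forms:

- a core colour with core neighbours that make it consistent, completed by leaves to its nominal degree in the random walk case;
- a leaf with one core neighbour;
- a blank with no neighbours.

Each legal star has a *nominal profile*, computed as if all degrees were nominal and all predicted homomorphisms were present. For $\mathrm{rw}_3$, a predicted triangle $(v,u,u')$ contributes $1/(\deg v\deg u\deg u')$, and the star determines these degrees.

The *penalty* of a node is the least $\ell_1$ distance from its profile to a nominal profile. The coordinate $\phi$ is ignored unless the centre has position $o$. The penalty is computed by one round of mean aggregation and rational ReLU maps. It vanishes on the graphs built from actions, with any number of blank isolated nodes added.

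In an arbitrary graph, say that $v$ has colour $\gamma$ if $\theta_\gamma(\iota(v))>0$. Some nodes may have no colour.

**Lemma C.2** (Enforcement). *There is a computable $C$ with the following property. In any graph with $n$ nodes and mean penalty $E$, the subgraph induced by the core nodes satisfies the hypothesis of Lemma C.1 for some $Y_0$ with $|Y\setminus Y_0|\le CnE$.*

*Proof.* Fix a small rational $\eta>0$, depending only on $D$ and $k$. A node *passes* if its penalty is less than $\eta$. It then has the centre colour of a star that attains its penalty.

If a passing node is not blank, the colour distribution of its neighbours is within $2\eta$ in $\ell_1$ of that of its star. Indeed, the fraction of neighbours of colour $\gamma$ is at least the mean of $\theta_\gamma$, and the fractions in the star sum to $1$. Some colour occurs exactly once in the star. For small $\eta$, it follows that the node has at least its nominal degree.

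Let $Z_0$ be the nodes that do not pass. Obtain $Z_{j+1}$ from $Z_j$ by adding the neighbours of those nodes of $Z_j$ that have degree at most $D$. Then
$$|Z_j|\le(D+1)^jnE/\eta.$$

Take a non-blank $v\notin Z_1$. Each neighbour either passes or has degree above $D$. So each neighbour whose colour occurs in the star of $v$ has at least its nominal degree. Call a neighbour *exact* if its colour occurs in the star and its degree is nominal.

The function $f$ drops by at least $(D+2)^{-2}$ when a nominal degree is exceeded, while $\delta(v)$ is within $\eta$ of its nominal value. So the fraction of inexact neighbours is $O(D^2\eta)$, which we make less than $1/D$. In particular $v$ has an exact neighbour. If $\deg v\le D$, all its neighbours are exact.

Now take a non-blank $v\notin Z_2$, with an exact neighbour $u$. Then $u$ is non-blank, has degree at most $D$, and lies outside $Z_1$. So $v$ is an exact neighbour of $u$, and $v$ has its nominal degree. All neighbours of $v$ are therefore exact. Since $2\eta<1/D$, their colours form exactly the legal star of $v$.

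By induction on $j$, if a non-blank $v$ lies outside $Z_{j+2}$, then every node within distance $j$ is non-blank and lies outside $Z_2$. Put $Y_0=Y\setminus Z_{2k+2}$. Within distance $2k$ of a node of $Y_0$, all degrees are nominal and all core nodes are consistent.

Let $\rho$ be a node at position $o$ within distance $k$ of $Y_0$. The injection (3) applies to it. A missing homomorphism would lower $\mathrm{rw}_3(\rho)$ by at least $D^{-3}$, since leaves lie in no triangle. In the other case it would raise $1/(1+\hom_P(\rho))$ by at least $(1+D^k)^{-2}$. For small $\eta$ either change contradicts the fact that $\rho$ passes. So $\rho$ is saturated. ∎

### C.3 Proving the expressibility theorem

*Proof of Theorem 5.6.* The network pools the mean penalty $E$ and the two quantities
$$A=\operatorname*{mean}_v\sum_\beta g(\beta)\,\theta_{(\beta,p)}(\iota(v)),\qquad B=\operatorname*{mean}_v\sum_\beta\theta_{(\beta,p)}(\iota(v)).$$
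Let $\kappa=1/(k(D+1))$ and $K=1+(2|S|+1)^rC$, with $C$ from Lemma C.2. The output is
$$\tau=\kappa^{-1}\,\mathrm{ReLU}\big(A-\mathrm{ReLU}(B-\kappa)-KE\big).$$

**Upper bound.** At a node of colour $\gamma$, the quantity $1-\theta_\gamma(\iota(v))$ is at most the penalty. So $|Y|/n\le B+E$. Lemmas C.1 and C.2 give
$$A\le\frac1n\sum_{v\in Y}g(\beta_v)\le\mathrm{val}(g)\,B+KE\le\mathrm{val}(g)\,\kappa+\mathrm{ReLU}(B-\kappa)+KE.$$
Hence $0\le\tau\le\mathrm{val}(g)$ on every graph.

**Attainment.** For a labelled action on $X$, the graph $G(X)$ with its leaves has at most $|X|/\kappa$ nodes. Add blank isolated nodes to reach exactly this number. Then $E=0$, $B=\kappa$, and $A$ is $\kappa$ times the mean score of the action. So $\tau$ equals that mean score, on a graph of maximum degree at most $D$. ∎

Applying Theorem 5.6 to the score of Theorem 5.5 gives the network $\tau_*$, and completes the proof of Theorem 5.1.
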